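# Streaming empirical copulas in the space of a quantile summary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical copulas describe the dependence between the components of multivariate data. This paper constructs a deterministic, comparison-based summary that approximates the empirical copula of a stream of $n$ points uniformly to within $\epsilon$, in any fixed dimension. It uses $O(\epsilon^{-1}\log(\epsilon n)+\epsilon^{-1}\log^{O(1)}(1/\epsilon))$ words. Every such summary is shown to need $\Omega(\epsilon^{-1}\log(\epsilon n))$ words, even for one fixed query. For long streams, the entire dependence structure therefore needs the same order of memory as the quantiles of one component.

## 1. Introduction

When observations arrive without end, they must be condensed into a summary as they are read. The basic question is how much memory a prescribed accuracy requires.

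For quantiles the answer is known. Greenwald and Khanna (2001) achieve rank error $\epsilon n$ with $O(\epsilon^{-1}\log(\epsilon n))$ words. Cormode and Veselý (2020) proved that no deterministic comparison-based summary does better. Gregory (2018) nested quantile summaries to approximate a bivariate empirical copula to within $5\epsilon$ in $O(\epsilon^{-2}\log^2(\epsilon n))$ words. In dimension $d$ the same nesting costs $O(\epsilon^{-d}\log^d(\epsilon n))$.

Better dependence on $\epsilon$ follows from summaries that count points in axis-parallel boxes (Suri et al., 2006; Bagchi et al., 2007). In the plane, the first of these yields an approximation of size $O(\epsilon^{-1}\log(\epsilon n)\log^4(\epsilon^{-1}\log(\epsilon n)))$, as quoted by Phillips (2008). The underlying method is merge-and-reduce (Chazelle and Matoušek, 1996; Karnin and Liberty, 2019). With the discrepancy bound of Nikolov (2017), its total memory is

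$$O\big(\epsilon^{-1}\log^2(\epsilon n)\,\log^{d-1/2}(\epsilon^{-1}\log(\epsilon n))\big).\tag{1}$$

These are the best deterministic comparison-based bounds known to us. Randomised summaries (Agarwal et al., 2013) avoid the dependence on $n$ but may fail, and the summary of Hershberger et al. (2006) requires a bounded grid.

This paper attains

$$O\Big(\epsilon^{-1}\min\big\{\log(\epsilon n)+\log^{\kappa}(1/\epsilon),\ \ \log(\epsilon n)\log^{d+1/2}(1/\epsilon)\big\}\Big)\tag{2}$$

words, where $\kappa=(d+1)(3d+2)$. This is of no larger order than (1) for $n\ge\epsilon^{-2}$, and of smaller order when $n$ is superpolynomial in $1/\epsilon$. For $d=2$ it is also below the planar size quoted above. It is optimal up to a constant factor once $\log n\ge\log^\kappa(1/\epsilon)$. The result concerns space only, as the algorithm uses exhaustive search.

There are two ingredients. First, quantile summaries are used to replace data values by short codes, in the spirit of the static structure of Wei and Yi (2018). Second, a new combine operation lowers the exponent of $\log n$ in merge-and-reduce from $2$ to $2-1/(d+1)$. Each block of data is split at medians of the following block. A query that agrees with the split becomes a query in one dimension fewer. A query that disagrees loses local mass, which limits its total error.

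The use of earlier values as reference points for later data comes from Greenwald and Khanna (2001). The geometric slabs of Lemma 2 come from biased quantile summaries (Zhang and Wang, 2007). Halving and dyadic decomposition are standard.

Section 2 gives the background and Section 3 constructs the summary. Its error and size are analysed in Section 4, and the lower bound is proved in Section 5. A short conclusion follows, and the appendix proves two compression lemmas.

## 2. Copulas

### 2.1. Empirical copulas

A copula is a joint distribution function with uniform marginals. Consider a stream of $n$ points in $\mathbb R^d$. Let $R_j(i)$ be the rank of point $i$ in component $j$, with any ties broken by arrival time. The empirical copula (Deheuvels, 1979) is

$$\hat C(u)=\frac{M(\lceil u_1n\rceil,\dots,\lceil u_dn\rceil)}{n},\qquad M(k)=\#\{i:R_j(i)\le k_j\text{ for all }j\}.$$

A summary is *comparison-based* if it only copies data values and compares values of the same component. A *word* holds one data value or $O(\log n)$ bits. Working memory is included in all space bounds.

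Constants may depend on $d$, and $\log$ has base two. We take $\epsilon\le1/2$ to be a power of two and $n\ge2/\epsilon$. Shorter streams are stored in full.

### 2.2. Thinning

All measures below are nonnegative and finitely supported, with dyadic rational weights. The *orthant* $Q_z$ is the set of points that are at most $z$ in every coordinate. For $0<\theta\le1/2$, let $w(\theta)$ be the largest power of two not exceeding $\theta/(C\log^{d-1/2}(1/\theta))$, where $C$ is a sufficiently large constant.

**Lemma 1 (Thinning).** *Let $\sigma$ be a measure of mass at most one on a product of $d\ge1$ totally ordered sets. There is a measure $\sigma'$, supported within the support of $\sigma$, such that:*

1. *its weights are multiples of $w(\theta)$;*
2. *$|\sigma'(Q)-\sigma(Q)|\le\theta$ for every orthant $Q$;*
3. *it gives no more mass than $\sigma$ to any initial segment of the first coordinate.*

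In particular, $\sigma'$ has at most $\operatorname{mass}(\sigma)/w(\theta)$ atoms. We call it a $\theta$-thinning. It can be found by enumerating candidates, using one counter per atom of $\sigma$.

## 3. Multivariate copulas for streaming data

### 3.1. Structure of the summary

#### 3.1.1. Quantile summary

The summary of Greenwald and Khanna (2001) holds stream values $v_1<\dots<v_L$ with positive integer weights, where $L=O(\epsilon^{-1}\log(\epsilon n))$. If $\Gamma_i$ is the sum of the first $i$ weights, then

$$\Gamma_i\le\operatorname{rank}(v_i)\le\Gamma_{i-1}+2\epsilon n+1.\tag{3}$$

It changes in two ways. A new value is inserted in sorted position with weight one, or some $v_i$ is deleted and its weight is added to that of $v_{i+1}$.

For the analysis, attach a list $P_i$ of stream points to each $v_i$. Insertion creates a list containing the new point, and deletion of $v_i$ prepends $P_i$ to $P_{i+1}$. Thus $|P_i|$ is the weight of $v_i$, and every point of $P_i$ has value at most $v_i$.

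The concatenation $P_1P_2\cdots P_L$ defines the *surrogate order*. Neither operation changes the relative order of earlier points. Each point can therefore be assigned, on arrival, a fixed real *surrogate value* consistent with this order. Doing so in every component gives the *surrogate stream*, with ranks $\tilde R_j(i)$. Neither the lists nor these real numbers are stored.

#### 3.1.2. Orthant summary

An *orthant summary* with parameters $(d,K,r,\epsilon)$, where $r\ge1$, reads at most $2^r$ points of $[-\infty,\infty]^d$. Each point has a colour in $\{1,\dots,K\}$. Let $\alpha$ give weight $2^{-r}$ to each point. The summary must output a measure $\pi$ of mass at most one such that

$$|\pi(\{k\}\times Q)-\alpha(\{k\}\times Q)|\le\epsilon\quad\text{for all colours }k\text{ and orthants }Q.\tag{4}$$

The construction is recursive in $d$. For $d=0$ we use the algorithm of Misra and Gries (1982). With $k$ counters, it estimates every frequency in a stream of length $T$ from below, with error at most $T/k$.

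For $d\ge1$, the *key* $x$ of a point is the pair (colour, first coordinate), ordered lexicographically. The other $d-1$ coordinates are denoted by $y$. For a set $I$ of keys, $\sigma(I;y)$ is the mass with key in $I$ and other coordinates at most $y$. We write $\sigma(I)=\sigma(I;\infty)$, and $\sigma(x;y)$ when $I$ consists of all keys at most $x$.

Let $\rho$ be the largest power of two not exceeding $c_0\epsilon/\log(1/\epsilon)$, for a small absolute constant $c_0$. Set

$$\lambda=\log(Kr/\epsilon),\qquad g=\min\{r,\lceil\lambda r^{d/(d+1)}\rceil\},\qquad b=\lceil r/g\rceil,\qquad \delta=\rho/b,\qquad s=1/w(\delta).$$

A *digest* is a measure formed by at most $s$ atoms of weight $1/s$, with repetition allowed. If $2^r\le s$, the input is stored exactly.

Otherwise, divide the $2^r$ stream positions into level-zero *blocks* of $s$ positions. Group $N=2^g$ consecutive blocks into one block of the next level, and repeat until one root remains. The last grouping may use a smaller power of two for $N$. There are at most $b$ levels above zero.

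Every block $W$ will have a digest $\pi_W$. It approximates the measure $\alpha_W$ that gives weight $1/|W|$ to each point in $W$, where $|W|$ is the number of positions. At level zero, $\pi_W=\alpha_W$.

Every block also has a set $T_W$ of keys, called *cuts*, that is known before the block begins. The root has only the least key $(1,-\infty)$. The children $W_1,\dots,W_N$ of $W$ have

$$T_{W_1}=T_W,\qquad T_{W_{i+1}}=T_W\cup\{\text{keys of }\pi_{W_i}\}.$$

Hence $|T_W|\le bs+1$. The cuts divide the keys into *gaps* $J_0<J_1<\cdots$, each running from one cut up to but excluding the next. The last gap contains all remaining keys. Let $J_W(x)$ be the gap containing $x$, so that $J_{W_i}(x)\subseteq J_W(x)$.

#### 3.1.3. Copula summary

The copula summary keeps one quantile summary per component. The surrogate stream is divided into consecutive *epochs* of lengths $2^r$, for $r=1,2,\dots$. The current epoch is read by an orthant summary with parameters $(d,1,r,\epsilon)$. For each finished epoch, only an $\epsilon$-thinning of its output is kept.

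### 3.2. Updating the copula summary

#### 3.2.1. Insert

A surrogate value in memory is encoded by two integers. These are its rank among the surrogate values of that component currently in memory, and the index of its list $P_i$.

A new point is first inserted into the quantile summaries. If it enters one of them at position $i$, its surrogate value exceeds exactly those with list index below $i$. This determines its code, and all other codes are kept up to date by scanning the memory.

The point then joins the current level-zero block. Whenever a block is completed, its digest is passed to the combine operation of its parent.

#### 3.2.2. Combine

Fix a block $W$ above level zero. The digests $\mu_i=\pi_{W_i}$ of its children arrive one at a time. A bar denotes an average over $i=1,\dots,N$, and the aim is to approximate $\bar\mu$.

Put $\eta=\rho/g$, and let $\tau$ be the largest power of two not exceeding $\delta/(2g)$. The following compression is most accurate near one end of each gap of $W$.

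**Lemma 2 (Compression).** *Let $(\sigma^+,\sigma^-)$ be a pair of measures with total mass at most one. There is a pair $(\tilde\sigma^+,\tilde\sigma^-)$, supported within the respective supports, with $O(\lambda^{d+1}/\eta)$ atoms and weights of $O(\lambda)$ bits, that has the following property. For every gap $J$ with $t=\sigma^+(J)+\sigma^-(J)>0$, every initial segment $I$ of $J$ and every $y$,*

$$\tilde\sigma^+(I)\le\sigma^+(I),\qquad |\tilde\sigma^+(I;y)-\sigma^+(I;y)|\le\eta\,\frac{\sigma^+(I)}t+\tau .$$

*The same holds for $\sigma^-$ and final segments of $J$.*

Steps 1–4 below run as the digests arrive. Step 5 runs when $W$ ends.

**Step 1: split.** Keep $\mu_i$ until $\mu_{i+1}$ arrives. In each gap $J$, let $h_i(J)\in J$ be a median key of $\mu_{i+1}$ restricted to $J$. If $\mu_{i+1}(J)=0$ or $i=N$, use the least key of $J$. Write $\mu_i=\mu_i^-+\mu_i^+$, where $\mu_i^-$ consists, in each gap $J$, of the atoms with key at most $h_i(J)$.

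**Step 2: reduce the dimension.** Label the atoms of $\mu_i^-$ in $J_j$ by $2j$, and those of $\mu_i^+$ in $J_j$ by $2j+1$. Let $G_k(y)$ be the $\bar\mu$-mass with label at most $k$ and other coordinates at most $y$.

The labels have $H=O(\lambda)$ dyadic scales. For each scale, feed the at most $Ns$ atoms, without their keys, to a $(d-1)$-dimensional orthant summary of length $Ns$ and accuracy $\delta/H$. The colour of an atom is the dyadic interval containing its label. An initial segment of labels is a disjoint union of at most one interval per scale. The outputs therefore give estimates with

$$|\hat G_k(y)-G_k(y)|\le\delta.\tag{5}$$

**Step 3: compress.** Place the pairs $(\mu_i^+,\mu_i^-)$ at the leaves of a complete binary tree. Each internal node averages the pairs of its two children and applies Lemma 2. Evaluate the tree from left to right, and call the root's output $(\nu^+,\nu^-)$.

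**Step 4: count.** For a gap $J$ and a power of two $\theta\in[\rho,1]$, let $p(J,\theta)$ be the fraction of indices $i$ with $\mu_i(J)<\theta$. For each $i$, feed all pairs $(J,\theta)$ with $\mu_i(J)\ge\theta$ to a Misra–Gries summary with $2/\delta$ counters. There are at most $\sum_\theta1/\theta\le2/\rho$ such pairs per index. This gives estimates with

$$p\le\hat p\le p+\delta/\rho.\tag{6}$$

**Step 5: fit.** For $x\in J=J_j$, let $J_{\le x}$ and $J_{>x}$ be the two parts of $J$, and put

$$\hat F(x;y)=\hat G_{2j}(y)+\nu^+(J_{\le x};y)-\nu^-(J_{>x};y),\qquad \hat c(x)=\nu^+(J_{\le x})+\nu^-(J_{>x}).$$

Call $J$ *heavy* if $\hat t=\nu^+(J)+\nu^-(J)\ge32\rho$. In that case let $\theta_J$ be the largest power of two not exceeding $\hat t/2$, and put

$$e(x)=8\rho\,\hat c(x)/\theta_J+4\rho\,\hat p(J,\theta_J)+3\delta .$$

Choose $\pi_W$ to be a digest such that, for all $y$,

$$|\pi_W(J_0\cup\dots\cup J_j;y)-\hat G_{2j+1}(y)|\le2\delta\quad\text{for all }j,\tag{7}$$

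$$|\pi_W(x;y)-\hat F(x;y)|\le e(x)+\delta\quad\text{for all }x\text{ in heavy gaps}.\tag{8}$$

The digest is found by enumeration on a finite grid. The keys of the grid are the cuts and the keys of $\nu^\pm$. Its other coordinates are $-\infty$ and those occurring in $\nu^\pm$ or in the outputs of Step 2. The constraints need only be checked at grid points. Theorem 3 shows that the search succeeds.

### 3.3. Querying the copula summary

Finish a copy of the current orthant summary, treating all remaining positions as empty. Multiply the measure of each epoch by that epoch's length, and let $\omega$ be the sum of the results.

Given $u$, put $k_j=\lceil u_jn\rceil$ and return zero if some $k_j=0$. Otherwise let $z_j$ be the least value at which the $j$th marginal distribution function of $\omega$ reaches $k_j$, or $\infty$ if there is none. Return

$$\hat C_S(u)=\omega(Q_z)/n .$$

## 4. Error and efficiency analysis

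**Theorem 1 (Error and space bound).** *For every fixed $d\ge2$, there is a deterministic comparison-based copula summary such that, for every stream and at every time $n\ge2/\epsilon$,*

$$\sup_{u\in[0,1]^d}|\hat C_S(u)-\hat C(u)|\le(7d+4)\epsilon .$$

*It needs no advance knowledge of $n$, and its size in words is bounded by (2).*

Rescaling $\epsilon$ gives error $\epsilon$ with the same order of space.

*Proof.* We may assume that all $k_j\ge1$. Let $\tilde M$ be defined as $M$ is, but with surrogate ranks. Let $k_j'$ be the number of surrogate points whose $j$th coordinate is at most $z_j$. Then

$$n|\hat C_S(u)-\hat C(u)|\le\underbrace{|M(k)-\tilde M(k)|}_{\text{(A)}}+\underbrace{|\tilde M(k)-\tilde M(k')|}_{\text{(B)}}+\underbrace{|\tilde M(k')-\omega(Q_z)|}_{\text{(C)}}.$$

Theorem 2 below gives $\text{(A)}\le2d\epsilon n$.

The epochs begun so far have total length at most $2n$. By Theorem 4 below and Lemma 1, $\omega$ gives the number of surrogate points in every orthant to within $4\epsilon n$. Hence $\text{(C)}\le4\epsilon n$.

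The same estimate gives $k'_j\ge k_j-4\epsilon n$. The $\omega$-mass strictly below $z_j$ in coordinate $j$ is less than $k_j$, and surrogate values are distinct, so $k_j'\le k_j+4\epsilon n+1$. Changing one argument of $\tilde M$ by one changes its value by at most one. Therefore $\text{(B)}\le5d\epsilon n$.

The space bound is proved after Theorem 5. ∎

**Theorem 2 (Error bound on (A)).** *For all $k\in\{0,\dots,n\}^d$, $|M(k)-\tilde M(k)|\le2d\epsilon n$.*

*Proof.* Fix a component $j$. A point in $P_i$ has surrogate rank at least $\Gamma_{i-1}+1$ and true rank at most $\operatorname{rank}(v_i)$. By (3), $R_j\le\tilde R_j+\lfloor2\epsilon n\rfloor$ for every point. Thus $\{\tilde R_j\le k_j\}\setminus\{R_j\le k_j\}$ has at most $2\epsilon n$ elements. The two sets have equal size, so the opposite difference satisfies the same bound. Intersecting over $j$ proves the claim. ∎

The next two theorems are proved together by induction on $d$: Theorem 4 in dimension $d-1$ supplies (5). Put

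$$\phi(t)=\ln(1+t/\rho),\qquad A=2560.$$

The main error of a combine operation is charged to the decrease of $\phi$ from the gap of a block to the gaps of its children.

**Theorem 3 (Error bound on one combine operation).** *The search in Step 5 succeeds, and its result has the following properties.*

*(i) For every $U=J_0\cup\dots\cup J_j$ and every $y$, $|\pi_W(U;y)-\bar\mu(U;y)|\le3\delta$.*

*(ii) For a key $x$, put*

$$m=\bar\mu(J_W(x)),\qquad a_i=\mu_i(J_{W_i}(x)),\qquad \Psi=\phi(m)-\frac1N\sum_{i=1}^N\phi(a_i).$$

*Either $m<34\rho$, or for every $y$,*

$$|\pi_W(x;y)-\bar\mu(x;y)|\le A\rho(\Psi+1/N)+15\delta .$$

*Proof.* Fix $x$, and write

$$J=J_W(x)=J_j,\qquad m_i=\mu_i(J),\qquad c_i=\mu_i^+(J_{\le x})+\mu_i^-(J_{>x}).$$

Thus $c_i\le m_i$ is the mass in $J$ on which the split and the query disagree. The definitions give the identity

$$\bar\mu(x;y)=G_{2j}(y)+\bar\mu^+(J_{\le x};y)-\bar\mu^-(J_{>x};y).\tag{9}$$

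*Error of the binary tree.* A compression never increases the mass of $J$, and lowers it by at most $\eta+2\tau$. The tree has height at most $g$, and $g(\eta+2\tau)\le2\rho$. Hence $m-2\rho\le\hat t\le m$. In particular, $m<34\rho$ if $J$ is not heavy.

Suppose that $J$ is heavy, and write $\theta=\theta_J$ and $p=p(J,\theta)$. Since $\hat t/4<\theta\le\hat t/2$,

$$m\ge32\rho,\qquad\theta\ge8\rho,\qquad m/5\le\theta\le m/2.\tag{10}$$

Let $(\sigma^+,\sigma^-)$ be the averaged pair at an internal node $V$, before compression. Put

$$t_V=\sigma^+(J)+\sigma^-(J),\qquad c_V=\sigma^+(J_{\le x})+\sigma^-(J_{>x}).$$

Compression changes $\sigma^+(J_{\le x};y)$ and $\sigma^-(J_{>x};y)$ by at most $\eta c_V/t_V+2\tau$ in total, with no change if $t_V=0$. We have $c_V\le t_V$. By the first inequality of Lemma 2, $c_V$ is also at most the average of $c_i$ over the leaves of $V$.

Call $V$ *sparse* if the average of $m_i$ over its leaves is below $\theta/2$. At least half the leaves of a sparse node have $m_i<\theta$. Thus at most a fraction $2p$ of the nodes at each height are sparse. Every other node has $t_V\ge\theta/2-2\rho\ge\theta/4$.

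Define

$$D=\max_y\Big(|(\nu^+-\bar\mu^+)(J_{\le x};y)|+|(\nu^--\bar\mu^-)(J_{>x};y)|\Big).$$

The difference $\nu^\pm-\bar\mu^\pm$ is the sum, over all heights, of the average change at that height. Therefore

$$D\le g\,(4\eta\bar c/\theta+2p\eta+2\tau)\le4\rho\bar c/\theta+2\rho p+\delta .$$

Since $\hat c(x)\le\bar c\le\hat c(x)+D$ and $4\rho/\theta\le1/2$, it follows that $D\le8\rho\hat c(x)/\theta+4\rho p+2\delta$. With (5), (6) and (9), this gives

$$|\hat F(x;y)-\bar\mu(x;y)|\le e(x)\quad\text{on heavy gaps}.\tag{11}$$

*Existence of the digest.* By (5) and (11), a $\delta$-thinning of $\bar\mu$ is a digest satisfying (7) and (8). It remains to move it onto the grid.

The grid divides each axis into intervals closed on the left. The functions $\hat G$, $\hat F$ and $e$ are constant on products of these intervals. Round every atom down to the grid. No atom changes gap. The new mass of an orthant equals the old mass of an orthant whose corner lies in the same product of intervals. Thus (7) and (8) still hold, and the search succeeds.

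Part (i) now follows from (5) and (7). On a heavy gap, (6), (8), (10) and (11) give

$$|\pi_W(x;y)-\bar\mu(x;y)|\le2e(x)+\delta\le80\rho\,\bar c/m+8\rho p+15\delta.\tag{12}$$

*Charging the error to $\Psi$.* Continue with $J$ heavy. Let $f(\xi)=\xi-1-\ln\xi\ge0$, and put

$$\xi_i=\frac{\rho+m_i}{\rho+m},\qquad \psi_i=f(\xi_i)+\phi(m_i)-\phi(a_i).$$

Since $a_i\le m_i$, each $\psi_i$ is nonnegative. Since the $\xi_i$ average to one, the $\psi_i$ average to $\Psi$.

Call $i$ *good* if $3/5\le\xi_i\le2$ and $a_i>m_i/2$, and *bad* otherwise. Every bad index satisfies

$$\psi_i\ge\max\{1,\xi_i\}/10.\tag{13}$$

There are three cases to check.

- If $\xi_i<3/5$, then $f(\xi_i)>f(3/5)>1/10$.
- If $\xi_i>2$, then $f(\xi_i)/\xi_i\ge f(2)/2>1/10$, because $f(\xi)/\xi$ increases for $\xi>1$.
- Otherwise $a_i\le m_i/2$, and $m_i\ge18\rho$ by (10). Then $\phi(m_i)-\phi(a_i)\ge\ln(19/10)>1/5$.

By (13), at most $10N\Psi$ indices are bad, and $\xi_i\le2+10\psi_i$ for every $i$. If $m_i<\theta$, then $\xi_i\le17/33$ by (10), so $i$ is bad. Hence $p\le10\Psi$.

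Now suppose that $i<N$ and $i+1$ is good. The interval $J_{W_{i+1}}(x)$ carries more than half of $\mu_{i+1}(J)$, so it contains the median $h_i(J)$. It also contains $x$. Every key of $\mu_i$ is a cut of $W_{i+1}$, so such a key is at most $x$ exactly when it is at most $h_i(J)$. Therefore $c_i=0$.

It follows that at most $10N\Psi+1$ of the $c_i$ are nonzero. Each satisfies $c_i\le(\rho+m)\xi_i\le(\rho+m)(2+10\psi_i)$. Thus

$$\bar c\le(\rho+m)(30\Psi+2/N)\le31m(\Psi+1/N).$$

Substituting the bounds on $\bar c$ and $p$ into (12) proves (ii). ∎

**Theorem 4 (Error bound on the orthant summary).** *The orthant summary satisfies (4).*

*Proof.* The case $d=0$ is the Misra–Gries guarantee. Let $d\ge1$, and let $W$ have level $l$.

Cuts are inherited, so an initial union $U$ of gaps of $W$ is also an initial union of gaps of each descendant. Moreover, $\alpha_W$ is the average of the $\alpha_{W_i}$. Theorem 3(i) therefore gives

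$$|\pi_W(U;y)-\alpha_W(U;y)|\le3l\delta.\tag{14}$$

Let $E_W(x)=\max_y|\pi_W(x;y)-\alpha_W(x;y)|$, and let $\beta_l$ be the sum of $1/N$ over levels $1,\dots,l$. We show by induction on $l$ that

$$E_W(x)\le34\rho+A\rho\big[\phi\big(\pi_W(J_W(x))\big)+\beta_l\big]+7Al\delta.\tag{15}$$

There is no error at level zero. For $l\ge1$, use the notation of Theorem 3 with $J=J_W(x)$. Taking differences in Theorem 3(i), and in (14) for the children, gives

$$|\pi_W(J)-m|\le6\delta,\qquad|\alpha_W(J)-m|\le6(l-1)\delta .$$

Suppose that $m<34\rho$. The gaps before $J$ contribute error at most $3l\delta$. The gap $J$ contributes at most $\max\{\pi_W(J),\alpha_W(J)\}$. Hence $E_W(x)\le34\rho+9l\delta$, which implies (15).

Otherwise, average (15) over the children and add the bound of Theorem 3(ii). The terms $\phi(a_i)$ cancel, leaving

$$E_W(x)\le34\rho+A\rho[\phi(m)+\beta_l]+7A(l-1)\delta+15\delta .$$

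The function $\rho\phi$ is 1-Lipschitz, so replacing $m$ by $\pi_W(J)$ costs at most $6A\delta$. This proves (15).

Since $g\ge\sqrt r$, we have $b\le g\le2^g$, and so $\beta_l\le2$. Also $l\delta\le\rho$. At the root, (15) is therefore at most

$$\rho\,\big(34+9A+A\ln(1+1/\rho)\big)\le\epsilon/2$$

when $c_0$ is small enough. Each set $\{k\}\times Q$ is the difference of two nested orthants in the coordinates $(x,y)$, the smaller possibly empty. This gives (4). ∎

To measure size, let a *cell* hold one coordinate value or $O(\lambda)$ bits.

**Theorem 5 (Size of the orthant summary).** *The orthant summary is comparison-based and uses*

$$O\big(\epsilon^{-1}r^{\,2-1/(d+1)}\lambda^{3d+1}\big)$$

*cells, including its working memory and output.*

*Proof.* For $d=0$ there are $O(1/\epsilon)$ counters of $O(r)$ bits, each with a colour. Let $d\ge1$. One block is active at each level. Its cuts are read from the digests already held by its ancestors. We count the remaining memory of one active block.

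Step 2 uses $O(\lambda)$ summaries with parameters

$$K'=O(bs),\qquad r'=\log(Ns),\qquad1/\epsilon'=O(b\lambda^2/\epsilon).$$

Their value of $\lambda$ is $O(\lambda)$. Also $r'=O(g)$, because either $g=r\ge r'$, or $g\ge\lambda$ and $\log s=O(\lambda)$. By induction they occupy

$$O(\epsilon^{-1}b\,g^{2-1/d}\lambda^{3d+1})\tag{16}$$

cells.

Steps 1 and 5 hold a constant number of digests, each of size $s=O(b\lambda^{d+1}/\epsilon)$. The grid is scanned rather than stored. Step 4 holds $O(b\lambda/\epsilon)$ counters of $O(g+\lambda)$ bits. Both costs are dominated by (16).

Step 3 holds $O(g)$ compressed pairs at a time. By Lemma 2 these occupy $O(\epsilon^{-1}g^2\lambda^{d+2})$ cells.

Summing over the levels and using $bg\le2r$, the total is

$$O\big(\epsilon^{-1}r^2g^{-1/d}\lambda^{3d+1}+\epsilon^{-1}rg\lambda^{d+2}\big).$$

The claim follows from $r^{d/(d+1)}\le g\le2\lambda r^{d/(d+1)}$ and $d+3\le3d+1$. ∎

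*Proof of the space bound in Theorem 1.* Put $\ell=\log(\epsilon n)$ and $\Lambda=\log(1/\epsilon)$. The current epoch has $r=\Theta(\log n)$ and $\lambda=\Lambda+\log r$.

Only the quantile summaries hold actual data values, and they take $O(\ell/\epsilon)$ words. Both $L$ and the number of stored surrogate values are $2^{O(\lambda)}$. With the codes of Section 3.2.1, every cell therefore takes $O(\lambda)$ bits, and these bits are packed into words of $\Theta(r)$ bits.

The finished epochs take $O(\epsilon^{-1}r\Lambda^{d-1/2})$ cells, and hence $O(\epsilon^{-1}\lambda^{d+1/2})$ words. By Theorem 5 and Young's inequality, the current epoch takes

$$O\big(\epsilon^{-1}r^{d/(d+1)}\lambda^{3d+2}\big)=O\big(\epsilon^{-1}(r+\lambda^\kappa)\big)=O\big(\epsilon^{-1}(\ell+\Lambda^\kappa)\big)$$

words. Here we used $(\log r)^\kappa=O(r)$ and $r=O(\ell+\Lambda)$. This is the first bound in (2). When $r>\Lambda^\kappa$ it equals $O(\ell/\epsilon)$, and so it also implies the second.

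When $r\le\Lambda^\kappa$, we have $\lambda=O(\Lambda)$. Such an epoch may instead use ordinary merge-and-reduce. Put $\ell'=\max\{1,\log(\epsilon2^r)\}=O(\ell)$, take leaves of $1/w(\epsilon/\ell')$ points, and apply an $(\epsilon/\ell')$-thinning to the average at each node of a binary tree. The height is at most $\ell'$, so (4) holds. The memory is $O(\epsilon^{-1}\ell^2\lambda^{d-1/2})$ cells, or $O(\epsilon^{-1}\ell\Lambda^{d+1/2})$ words.

Choosing the method with the smaller bound at the start of each epoch gives (2). ∎

The same summary also counts the original points in boxes. The count in an orthant is $M(k)$, where the $k_j$ are its marginal counts, and (3) determines these to within $O(\epsilon n)$. Inclusion–exclusion then gives every axis-parallel box count to within $O(\epsilon n)$, in the space (2).

## 5. Optimality of the copula summary

We use the following result of Cormode and Veselý (2020). For $0<\epsilon<1/32$, every deterministic comparison-based $\epsilon$-approximate quantile summary holds $\Omega(\epsilon^{-1}\log(\epsilon n))$ data values at some moment on some stream of length $n$. This holds however much other memory it uses.

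**Theorem 6 (Lower bound).** *Let $d\ge2$ and $\epsilon<1/256$. Every deterministic comparison-based summary that maintains $\hat C(\tfrac12,\dots,\tfrac12)$ to within $\epsilon$ holds $\Omega(\epsilon^{-1}\log(\epsilon n))$ data values at some moment on some stream of length $n$.*

*Proof.* Given a univariate stream $x_1,\dots,x_n$ of distinct values, feed the points $(x_t,t,\dots,t)$ to the summary. Also keep the least and greatest $x_t$.

For a value $q$, continue a copy of the summary with points $(q_t,t,\dots,t)$ for $n<t\le2n$. Here the $q_t$ increase, exceed $q$, and lie below every $x_t$ that exceeds $q$. The lower half in the other components consists of the original points. Among these, the ones in the lower half of the first component are exactly those with $x_t\le q$. Hence

$$\hat C(\tfrac12,\dots,\tfrac12)=\frac{\#\{t\le n:x_t\le q\}}{2n}.$$

The continuation can be simulated knowing only which stored values are at most $q$. It therefore estimates the rank of $q$ to within $2\epsilon n$, and the estimate is constant from one stored value up to, but excluding, the next. It follows that consecutive stored values have at most $4\epsilon n$ stream values strictly between them.

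Thus every target rank is within $4\epsilon n$ of the rank of some stored value. Returning the stored value whose estimated rank is nearest the target gives rank error at most $8\epsilon n$. This is a comparison-based $8\epsilon$-approximate quantile summary with only two additional stored values, so the cited bound applies. ∎

## 6. Conclusion

For every fixed $d\ge2$ and small $\epsilon$, the deterministic comparison-based space complexity of the empirical copula is

$$\Theta\big(\epsilon^{-1}\log(\epsilon n)\big)\ \text{words}\qquad\text{whenever }\log n\ge\log^{\kappa}(1/\epsilon).$$

For shorter streams, the upper and lower bounds differ by a factor of at most $O(\log^{d+1/2}(1/\epsilon))$. The exponent $\kappa$ has not been optimised. Closing this gap, and replacing the exhaustive searches by fast procedures in the same space, remain open.

## Appendix A. The thinning and compression operations

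### A.1. Proof of Lemma 1

Nikolov (2017) proved that, for $d\ge2$, any $m$ points in $\mathbb R^d$ can be given signs whose sum over every orthant has absolute value $O(\log^{d-1/2}(2+m))$. For $d=1$, alternating signs suffice. The bound extends to repeated coordinates, because breaking ties only enlarges the family of subsets cut out by orthants.

Put $w=w(\theta)$. Write $\sigma$ as a multiset of atoms whose common weight is a power of two not exceeding $w$. Repeatedly choose such signs, keep the smaller sign class and double the weights, until the weight is $w$. The total mass never increases, so a step at weight $w'$ changes each orthant by $O(w'\log^{d-1/2}(2+1/w'))$. These changes sum to at most $Bw$, for an integer $B=O(\log^{d-1/2}(2+1/w))$.

Finally, delete the $B$ atoms with the smallest first coordinates, or all atoms if there are fewer. Every initial segment then either becomes empty or loses mass $Bw$, which proves property 3. The total error is at most $2Bw$, and this is at most $\theta$ when $C$ is large enough. ∎

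### A.2. Proof of Lemma 2

Fix a gap $J$ with $t>0$. Sort the mass of $\sigma^+$ in $J$ by key, and cut it at cumulative masses $\tau,2\tau,4\tau,\dots$, splitting atoms where necessary. Discard the first piece. For $q\ge1$, slab $q$ is the piece between cumulative masses $2^{q-1}\tau$ and $2^q\tau$. Replace each nonempty slab by a $\theta_q$-thinning, where

$$\theta_q=2^{q-2}\tau\eta/t .$$

A nonempty slab has $2^{q-1}\tau<t\le1$, so $\tau\eta/2\le\theta_q\le1/2$. All new weights are therefore multiples of $w(\tau\eta/2)=2^{-O(\lambda)}$.

Each slab retains at most $2^{q-1}\tau/w(\theta_q)=O(t\lambda^d/\eta)$ atoms. There are $O(\lambda)$ slabs per gap, and the values of $t$ sum to at most one over all gaps. This gives the stated number of atoms.

Let $I$ be an initial segment of $J$. Property 3 of Lemma 1 gives $\tilde\sigma^+(I)\le\sigma^+(I)$. A slab with no key in $I$ contributes no error on $I$, and any other slab has $2^{q-1}\tau<\sigma^+(I)$. The geometric sum of the corresponding $\theta_q$ is thus at most $\eta\sigma^+(I)/t$. The discarded piece contributes at most $\tau$.

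For $\sigma^-$, apply the same construction with the order of the keys reversed. ∎

## References

Agarwal, P.K., Cormode, G., Huang, Z., Phillips, J.M., Wei, Z., Yi, K., 2013. Mergeable summaries. *ACM Transactions on Database Systems* 38.

Bagchi, A., Chaudhary, A., Eppstein, D., Goodrich, M.T., 2007. Deterministic sampling and range counting in geometric data streams. *ACM Transactions on Algorithms* 3.

Chazelle, B., Matoušek, J., 1996. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms* 21.

Cormode, G., Veselý, P., 2020. A tight lower bound for comparison-based quantile summaries. *Proceedings of PODS*. arXiv:1905.03838.

Deheuvels, P., 1979. La fonction de dépendance empirique et ses propriétés. *Bulletin de la Classe des Sciences, Académie Royale de Belgique* 65.

Greenwald, M., Khanna, S., 2001. Space-efficient online computation of quantile summaries. *Proceedings of SIGMOD*.

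Gregory, A., 2018. A streaming algorithm for bivariate empirical copulas. arXiv:1805.05168.

Hershberger, J., Shrivastava, N., Suri, S., Tóth, C.D., 2006. Adaptive spatial partitioning for multidimensional data streams. *Algorithmica* 46.

Karnin, Z., Liberty, E., 2019. Discrepancy, coresets, and sketches in machine learning. *Proceedings of COLT*. arXiv:1906.04845.

Misra, J., Gries, D., 1982. Finding repeated elements. *Science of Computer Programming* 2.

Nikolov, A., 2017. Tighter bounds for the discrepancy of boxes and polytopes. *Mathematika* 63.

Phillips, J.M., 2008. Algorithms for ε-approximations of terrains. *Proceedings of ICALP*. arXiv:0801.2793.

Suri, S., Tóth, C.D., Zhou, Y., 2006. Range counting over multidimensional data streams. *Discrete & Computational Geometry* 36.

Wei, Z., Yi, K., 2018. Tight space bounds for two-dimensional approximate range counting. *ACM Transactions on Algorithms* 14.

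Zhang, Q., Wang, W., 2007. An efficient algorithm for approximate biased quantile computation in data streams. *Proceedings of CIKM*.
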